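# Type 2 Failure in Deep Learning: From Weights to Realizations, Bounded Teachers, and Arbitrary Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fojtik, Fono, and Kutyniok stated that no algorithm can recover the weights of every neural network from samples if the activation is Lipschitz and non-affine and the first hidden layer has at least three neurons. Their argument concerns only the weights, requires them to be unbounded, and confines the learner to the original architecture. We remove each of these restrictions. First, we show that their statement needs a correction, and we prove that failure also occurs in function space. For every continuous non-polynomial activation and a sufficiently wide first layer, the worst-case uniform error of a learner is no smaller than that of predicting zero. For activations of growth order $p$ a width of $p+1$ suffices, and this is optimal. Next, for piecewise analytic non-polynomial activations, we prove that exact reconstruction remains impossible with bounded weights, unlimited queries, randomization, and arbitrary overparameterization. Finally, we bound from below how often a correct learner must retract its answer. For shallow $\tanh$ networks this number is exactly the width.

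## 1 Introduction

Deep learning is increasingly used where errors are costly, which creates a demand for training procedures with provable guarantees. The most favorable setting for such guarantees is the one in which the data are noiseless and come from a neural network of known architecture, the *teacher*. A perfect solution then exists, and the learner only has to find a *student* network that reproduces it. We ask whether a digital computer can do so.

### 1.1 Algorithmic Learnability

Boche, Fojtik, Fono, and Kutyniok [1] speak of *Type 2 failure* when a computable solution exists but cannot be found algorithmically from data. Their main result, [1, Theorem 3.7], concerns Lipschitz, non-affine activations and architectures with at least three neurons in the first hidden layer. It asserts that, for every Banach–Mazur computable learner and every $\varepsilon>0$, there is a teacher such that, on every dataset, the output is more than $\varepsilon$ away from every parameterization of that teacher. (Our numbering and comments refer to the August 2024 arXiv version of [1].)

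The argument uses teachers with small values and diverging weights, and it leaves three ways out. One could ask only for a good approximation of the function, a possibility raised in [1]. One could bound the teacher's weights. Or one could train a larger student.

### 1.2 Our Contributions

- The statement of [1] is false as formulated, because a computable learner can decode the teacher from the location of one sample (Proposition 3.1). It becomes true if the learner is bounded on bounded sets, or if a set of sampling locations of arbitrarily small probability is excluded.
- In both settings, Theorem 3.2 establishes failure in **function space**, with the optimal constant and for **every student model**. The Lipschitz assumption is removed. The required width drops from three to two for Lipschitz activations and to one for bounded ones.
- Theorem 3.4 establishes failure of exact reconstruction for teachers with **bounded weights**. The learner may query the function without limit, use randomness, and choose a student of any depth and width. For the usual activations, the weight bound can be arbitrarily small.
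- Proposition 4.1 shows that non-polynomiality is necessary and that the width in Theorem 3.2 is optimal. Theorem 4.3 gives a lower bound, linear in the width, on the number of restarts needed for exact reconstruction, and a matching algorithm for shallow $\tanh$ networks.

### 1.3 Previous Work

The closest work is [1], which builds on the failure of inverse stability of the realization map [2]; see also [3] for ReLU. Non-computability of training was shown for inverse problems in [4], and for the weights of one fixed ReLU architecture in [5]. Best approximation of general functions by networks is known to be discontinuous [6].

Heintz et al. [7] rule out *continuously differentiable* perfect learners for logistic, $\tanh$, and sine networks. The analytic case of Theorem 3.4 is related in spirit, since it plays linearly independent neurons against finitely many student parameters. Computable learners need not be differentiable, so we obtain the necessary finiteness from a Noetherian argument instead.

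Lower bounds on sample complexity, based on bumps hidden between the samples, are known for ReLU [8] and for $\tanh$ under finite precision [9]. These give rates, which we do not, but they are specific to the two activations. On the positive side, finitely many generic samples determine a $\tanh$ network, stably on compact sets of regular parameters [10]. Theorem 3.4 shows that no algorithm turns this into exact reconstruction on a full parameter cube.

### 1.4 Outline

Section 2 fixes the terminology. Section 3 contains the negative results, and Section 4 examines how they can be circumvented. All proofs are in Appendix A.

## 2 Notation and Definitions

### 2.1 Computability of Real Functions

We use the standard notions of computable analysis [11, 12] and write $\mathbb R_c$ for the computable reals. A *name* of a vector is a sequence of rational vectors whose $k$-th term is within $2^{-k}$ of it. A map $\Gamma:\mathbb R_c^N\to\mathbb R_c^M$ is *Borel–Turing computable* if a Turing machine transforms names of its arguments into names of its values. It is *Banach–Mazur computable* if it maps computable sequences to computable sequences.

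The first property implies the second, and the second implies continuity on $\mathbb R_c^N$ [13]. Neither implies boundedness on bounded sets. This does hold if the machine computes a function on all of $\mathbb R^N$, as in the oracle model of [1], because that function is continuous on $\mathbb R^N$.

### 2.2 Neural Networks

Fix an architecture $S=(d,N_1,\dots,N_{L-1},1)$ with $L\ge2$. A network $\Phi\in\mathbb R^{N(S)}$ consists of affine maps $T_1,\dots,T_L$ of the corresponding sizes, each with a bias. Its *realization* is
$$R_\sigma(\Phi)=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1 .$$
We call $\Phi$ computable or rational if its parameters are. The computable networks with all parameters in $[-B,B]$ form the set $\mathcal{NN}_B(S)$.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and $\sigma|_{\mathbb R_c}$ is Banach–Mazur computable. The domain $D\subset\mathbb R_c^d$ is bounded and has nonempty interior in $\mathbb R_c^d$, and $K$ is its closure in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_\infty=\sup_D|f|$, and $\operatorname{osc}(f;J)=\sup_Jf-\inf_Jf$. A *design* $\xi=(x_1,\dots,x_n)\in D^n$ generates the dataset
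$$\mathcal X(\Phi,\xi)=\big(x_i,R_\sigma(\Phi)(x_i)\big)_{i=1}^n .$$

**Definition 2.1.** A *student model* is a continuous map $G:\mathbb R^M\to C(K)$.

The realization map of any architecture with any continuous activation is an example.

**Definition 2.2.** A function of one variable is *piecewise analytic* if each compact interval of its domain is a finite union of closed intervals, on each of which it agrees with a function that is real analytic on a neighborhood of that interval. The points at which it is not analytic are its *breakpoints*.

The next definition describes learners that are not limited to $n$ samples. They may choose the student's architecture depending on the input.

**Definition 2.3.**

1. A *full-access learner* assigns to each function $R_\sigma(\Phi):\mathbb R^d\to\mathbb R$, $\Phi\in\mathcal{NN}_B(S)$, a network $\Gamma(R_\sigma(\Phi))$ of some architecture. For every computable sequence $(\Phi_e)$, the architectures and parameters of $\Gamma(R_\sigma(\Phi_e))$ must be computable uniformly in $e$.
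2. An *oracle* for $f:\mathbb R^d\to\mathbb R$ is a computable map $O:\mathbb Q^d\times\mathbb N\to\mathbb Q$ with $|O(x,i)-f(x)|<2^{-i}$. A *query machine* is a Turing machine that may call an oracle arbitrarily often. It prints an architecture, followed by a name of a parameter vector. A *randomized* query machine also reads random bits.

The first notion is Banach–Mazur computability with the whole function as input. In the second, the output may depend on the choice of oracle.

## 3 Computability Limitations

### 3.1 Type 2 Failure in Function Space

We first determine which form of Type 2 failure can hold.

**Proposition 3.1.** *For all $S$, $D$, and $n$ there is a Borel–Turing computable $\Gamma:(\mathbb R_c^d\times\mathbb R_c)^n\to\mathbb R_c^{N(S)}$ such that every computable $\Phi$ satisfies $\Gamma(\mathcal X(\Phi,\xi))=\Phi$ for some $\xi\in D^n$.*

This contradicts [1, Theorem 3.7] as stated. The proof of [1, Lemma B.1] treats continuity as uniform continuity, and it uses the same samples for two different instances. Our counterexample is a real-valued version of the encoding that [1] uses for integer networks.

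One must therefore restrict the learner or allow exceptional designs. Either change permits a stronger conclusion.

**Theorem 3.2.** *Let $\sigma$ not be a polynomial, and assume one of the following:*

- *(G1) $|\sigma(t)|\le C(1+|t|)^p$ for some $C$ and an integer $p\ge0$, and $N_1\ge p+1$.*
- *(G2) $\sigma$ has no polynomial growth bound, and $K$ is convex.*

*Let $G:\mathbb R^M\to C(K)$ be a student model, $\Gamma:(\mathbb R_c^d\times\mathbb R_c)^n\to\mathbb R_c^M$, $\varepsilon>0$, and $\delta\in(0,1)$. For $A>0$ consider the property*
$$\|G(\theta)-R_\sigma(\Phi)\|_\infty>(1-\delta)A\quad\text{whenever}\quad\|\theta-\Gamma(\mathcal X(\Phi,\xi))\|\le\varepsilon .\tag{1}$$

1. *If $\Gamma$ is bounded on bounded sets, then for every $A>0$ there is a rational $\Phi$ with $\|R_\sigma(\Phi)\|_\infty\le A$ such that (1) holds for all $\xi\in D^n$.*
2. *If $\Gamma$ is Banach–Mazur computable and $\mu$ is a probability distribution on $D^n$, then for every sufficiently small $A>0$ there is a rational $\Phi$ with $\|R_\sigma(\Phi)\|_\infty\le A$ such that (1) holds with $\mu$-probability at least $1-\delta$.*
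3. *If $\sigma$ is Lipschitz and $N_1\ge3$, then part 2 holds for every $A>0$.*

**Remark 3.3.** If $G$ is the realization map of $S$, then (1) implies $\|\Gamma(\mathcal X)-\Phi'\|>\varepsilon$ for all $\Phi'$ that agree with $\Phi$ on $D$. This is the inequality of [1], and part 3 has exactly its hypotheses on $\sigma$, $S$, $D$, and $\Gamma$.

The error bound is optimal, since the zero function has error at most $A$. The probability $1-\delta$ cannot be replaced by $1$: apply Proposition 3.1 with a distribution that gives positive mass to every point of the countable set $D^n$.

### 3.2 Type 2 Failure with Bounded Weights

Theorem 3.2 needs large weights. If they are bounded, the realizations lie in a compact subset of $C(K)$ and can be approximated from a fine enough design. Exact reconstruction nevertheless remains impossible. Below, the student uses an activation $\tau$ that may differ from $\sigma$.

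**Theorem 3.4.** *Let $\sigma$ and $\tau$ be piecewise analytic, let $B>0$, and suppose that $\sigma$ is not a polynomial on $(-B,B)$. Put $\kappa=1$ if $\sigma$ is analytic on $(-B,B)$ and $\kappa=2$ otherwise. Let $N_1\ge\kappa$.*

1. *For every full-access learner $\Gamma$ there is a rational $\Phi\in\mathcal{NN}_B(S)$ such that $R_\tau(\Gamma(R_\sigma(\Phi)))$ and $R_\sigma(\Phi)$ differ on $D$.*
2. *Suppose that a randomized query machine almost surely outputs a network, for every oracle of every teacher in $\mathcal{NN}_B(S)$. Then for every $\delta>0$ there are a rational $\Phi\in\mathcal{NN}_B(S)$ and an oracle for $R_\sigma(\Phi)$ on which the output $\theta$ satisfies*
$$\mathbb P\big(R_\tau(\theta)=R_\sigma(\Phi)\text{ on }D\big)<\delta .$$

**Remark 3.5.** Every $B>0$ is admissible for $\tanh$, the logistic function, softplus, GELU, SiLU, and sine, where $\kappa=1$. The same holds for ReLU, leaky ReLU, ELU, and softsign, where $\kappa=2$. The student's weights are unrestricted. The hard teachers come from one explicit family that depends on neither the learner nor $\tau$.

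## 4 Strategies for Failure Circumvention

### 4.1 Restricting the Activation or the Width

The failures disappear when the main hypotheses are weakened.

**Proposition 4.1.**

1. *Let $\sigma$ be a polynomial. For every $S$ there are a design and an integer $q$ such that a fixed rational affine map takes the labels of any teacher to a shallow network with activation $t^q$ and the same realization.*
2. *Let $p\ge1$, $\sigma(t)=t^{p-1}|t|$, $S=(1,p,1)$, and $K=[0,1]$. Every realization $f$ has Lipschitz constant at most $C_p\|f\|_\infty$ on $K$. Hence piecewise linear interpolation at $n\ge2$ equidistant points has error at most $C_p\|f\|_\infty/(n-1)$.*

**Remark 4.2.** By part 2, the width $p+1$ in (G1) cannot be lowered for any $p$. By part 1, on a cube the conclusion of Theorem 3.2(1) holds for some architecture *if and only if* $\sigma$ is not a polynomial. The same condition characterizes universal approximation [14].

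### 4.2 Allowing Restarts

A second strategy is to let the learner correct itself, as in computation with finitely many mind changes [15]. A query machine *with restarts* may erase its output and begin a new one. It *reconstructs* a teacher if, on every oracle, it restarts finitely often and its final output $\theta$ satisfies $R_\tau(\theta)=R_\sigma(\Phi)$ on $D$.

**Theorem 4.3.**

1. *Under the assumptions of Theorem 3.4, a machine that reconstructs all teachers in $\mathcal{NN}_B(S)$ restarts at least $\lfloor N_1/\kappa\rfloor$ times on some oracle of a rational teacher.*
2. *For $\sigma=\tau=\tanh$ and $S=(d,m,1)$, some machine reconstructs all teachers in $\mathcal{NN}_B(S)$ with at most $m$ restarts, using students of architecture $S$.*

Thus shallow $\tanh$ networks of width $m$ require exactly $m$ restarts, and overparameterization saves none of them.

## Appendix A: Proofs

Fix a nondegenerate compact interval $I$ with rational endpoints and a point $x'\in\mathbb Q^{d-1}$ such that $(s,x')\in D$ for all $s\in I\cap\mathbb R_c$. Then $I\times\{x'\}\subset K$.

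### A.1 Proof of Proposition 3.1

There is a computable sequence of rational open intervals $U_k$, $k\ge1$, that covers $\mathbb R_c$ and has total length less than $|I|$ [16]. The function
$$h(s)=\sum_k2^{-k}\operatorname{dist}(s,\mathbb R\setminus U_k)$$
is computable on $\mathbb R$, positive on $\mathbb R_c$, and zero somewhere in $I$. Hence $1/h$ is Borel–Turing computable on $\mathbb R_c$ and unbounded on $I\cap\mathbb Q$.

A computable function on a rational interval attains every computable intermediate value at a computable point [12]. Applied to $h$, this shows that every sufficiently large computable number equals $1/h(s)$ for some $s\in I\cap\mathbb R_c$.

Next we use Schoenberg's curve [17]. Let $\rho$ be even and $2$-periodic, equal to $0$ on $[0,\frac13]$, equal to $1$ on $[\frac23,1]$, and linear in between. With $N=N(S)$, put
$$\gamma_i(t)=\sum_{k\ge0}2^{-k-1}\rho(3^{Nk+i-1}t),\qquad i=1,\dots,N .$$
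If $t=\sum_{l\ge0}2a_l3^{-l-1}$ with $a_l\in\{0,1\}$, then $\rho(3^lt)=a_l$. Every computable real in $[0,1]$ has a computable binary expansion. So the computable, $2$-periodic curve $\gamma$ maps $[0,1]\cap\mathbb R_c$ onto $[0,1]^N\cap\mathbb R_c^N$.

Let $\lambda$ equal $j$ on $[2j,2j+1]$ for $j\in\mathbb Z$ and be linear in between, and put $\tilde\gamma=\lambda\cdot(2\gamma-\mathbf 1)$. Every point of $\mathbb R_c^N$ equals $\tilde\gamma(t)$ for arbitrarily large computable $t$. Now set $\Gamma(\mathcal X)=\tilde\gamma(1/h(s))$, where $s$ is the first coordinate of $x_1$. ∎

### A.2 Proof of Theorem 3.2

We construct networks that traverse almost their entire range on a very short segment. Let $\Sigma_m$ be the set of univariate functions $c+\sum_{i=1}^ma_i\sigma(w_it+b_i)$, and write $\Delta_hg=g(\cdot+h)-g$. The first lemma uses a weighted maximum and a Liouville argument, both familiar from elliptic regularity theory.

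**Lemma A.1.** *Let $\sigma$ be non-polynomial with $|\sigma(t)|\le C(1+|t|)^p$. For every $\eta\in(0,1)$ there is $g\in\Sigma_{p+1}$ with*
$$\operatorname{osc}(g;[-\eta,\eta])>(1-\eta)\operatorname{osc}(g;[-1,1]).$$

*Proof.* Suppose this fails for some $\eta$. Since $\Sigma_{p+1}$ is invariant under affine changes of variable, we may iterate the opposite inequality. This gives $\Lambda>1$ such that
$$\operatorname{osc}(g;[x-r,x+r])\le2^{-p-2}\operatorname{osc}(g;[x-\Lambda r,x+\Lambda r])\tag{2}$$
for all $g\in\Sigma_{p+1}$, $x\in\mathbb R$, and $r>0$.

Fix $h>0$ and let $g=\Delta_h^p\sigma\in\Sigma_{p+1}$. We claim that $g$ is bounded. For $p=0$ this is the hypothesis. For $p\ge1$, take $T\ge1+ph$ and let $x$ maximize $(T-|x|)^p|g(x)|$ on $[-T,T]$. We may assume that the maximum is positive, so that $u=T-|x|>0$.

By maximality, $|g|\le2^p|g(x)|$ on $[x-u/2,x+u/2]$. With $r=u/(2\Lambda)$, inequality (2) gives $\operatorname{osc}(g;[x-r,x+r])\le|g(x)|/2$. Let $\varphi$ be a smooth probability density supported in $[-1,1]$, and let $\varphi_r=r^{-1}\varphi(\cdot/r)$. Then
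$$|g(x)|\le2|(g*\varphi_r)(x)|=2|(\sigma*\Delta_h^p\varphi_r)(x)|\le2\Big(\frac hr\Big)^p\|\varphi^{(p)}\|_{L^1}\max_{[-2T,2T]}|\sigma| .$$
Thus $u^p|g(x)|\le C_1T^p$ with $C_1$ independent of $T$. By maximality, $|g|\le2^pC_1$ on $[-T/2,T/2]$, which proves the claim.

Letting $r\to\infty$ in (2) now shows that $g$ is constant. Hence $\Delta_h^{p+1}\sigma=0$ for all $h>0$. Dividing by $h^{p+1}$ and letting $h\to0$, we get $\sigma^{(p+1)}=0$ in the sense of distributions. So $\sigma$ is a polynomial, a contradiction. ∎

Call a sequence of continuous functions $f_k:K\to[0,1]$ *steep* if there are line segments $J_k\subset K$ with lengths tending to $0$ and $\operatorname{osc}(f_k;J_k)\to1$.

**Lemma A.2.** *Under the hypotheses of Theorem 3.2 there is a steep sequence of realizations with architecture $S$. If $\sigma$ is Lipschitz, $N_1\ge3$, and $P\subset K$ is finite, the sequence can be chosen to converge on $P$ to a constant.*

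*Proof.* We first treat $L=2$.

*Case (G1).* Choose $c$ in the interior of $I$. Let $\ell(x)$ be a positive multiple of $x_1-c$, where $x_1$ is the first coordinate, such that $\ell(K)\subset[-1,1]$. Take $g$ from Lemma A.1 and rescale its values so that $g([-1,1])=[0,1]$. As $\eta\to0$, the functions $g\circ\ell$ form a steep sequence.

*Case (G2).* Let $\sigma^*(T)=\max_{[-T,T]}|\sigma|$. For each $\eta\in(0,1)$ there is $T>0$ with $\sigma^*((1-\eta)T)<\eta\,\sigma^*(T)$, since otherwise iteration gives a polynomial growth bound. For one choice of sign, $g(t)=\sigma(\pm Tt)/\sigma^*(T)$ satisfies $\max_{[0,1]}|g|=1$ and $|g|<\eta$ on $[0,1-\eta]$. Therefore
$$\operatorname{osc}(g;[1-\eta,1])\ge\max\{1-\eta,\ \operatorname{osc}(g;[0,1])-2\eta\}.$$
Choose an affine $\ell$ with $\ell(K)=[0,1]$. By convexity, $\ell$ maps some segment in $K$ onto $[0,1]$. After rescaling the values, the functions $g\circ\ell$ form a steep sequence as $\eta\to0$.

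*The additional claim.* Choose $\ell$ as in case (G1), with $c$ such that $\ell(P)=\{s_1,\dots,s_q\}$ does not contain $0$. Since $\sigma$ is not affine, $g=\Delta_h^2\sigma\in\Sigma_3$ is nonzero for some $h>0$. It is bounded and Lipschitz. Hence the closure $\Omega$ of its translates under locally uniform convergence is compact, and translation is a continuous flow on $\Omega$.

The sums $\sum_{i<m}g(t+ih)$ telescope and are bounded by $2h\operatorname{Lip}(\sigma)$ in absolute value. This bound passes to $\Omega$, so $\Omega$ contains no nonzero constant.

We find a nonconstant $u\in\Omega$ and numbers $\lambda_k\to\infty$ and $b_k$ such that
$$\max_{i,j}|u(\lambda_ks_i+b_k)-u(\lambda_ks_j+b_k)|\to0,\tag{3}$$
$$\operatorname{osc}\big(u;[b_k-\sqrt{\lambda_k},\,b_k+\sqrt{\lambda_k}]\big)\to\operatorname{osc}(u;\mathbb R).\tag{4}$$
We use three classical facts [18]:

- Every nonempty compact invariant set contains a minimal one.
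- A point of a minimal set returns to each of its neighborhoods with bounded gaps (Birkhoff).
- For every finite coloring of $\mathbb Z^q$ and every finite $F\subset\mathbb Z^q$, some set $z+mF$ with $z\in\mathbb Z^q$ and an integer $m\ge1$ is monochromatic (Gallai).

Suppose first that $\Omega$ has a minimal subset other than $\{0\}$, and let $u$ belong to it. Then $u$ is nonconstant. By Birkhoff's theorem, $\inf_b\operatorname{osc}(u;[b-T,b+T])\to\operatorname{osc}(u;\mathbb R)$ as $T\to\infty$. So (4) holds for all $b_k$ and all $\lambda_k\to\infty$. Partition the range of $u$ into finitely many intervals of length at most $1/k$, and color $z\in\mathbb Z^q$ by the interval containing $u(k\sum_jz_js_j)$. Gallai's theorem, applied to the set of unit vectors, yields (3) with $\lambda_k=km$ and $b_k=k\sum_jz_js_j$.

Otherwise $\{0\}$ is the only minimal subset. Consider the flow $(u_j)_j\mapsto(u_j(\cdot+\lambda s_j))_j$ on $\Omega^q$. The $\omega$-limit set of $(g,\dots,g)$ contains a minimal set. Its coordinate projections are minimal in $\Omega$ because $s_j\neq0$, so it equals $\{(0,\dots,0)\}$. Thus $g(\lambda_ks_j)\to0$ for all $j$ along some sequence $\lambda_k\to\infty$. Then (3) and (4) hold with $u=g$ and $b_k=0$.

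Rescale the values of $u$ so that $\inf u=0$ and $\sup u=1$. By (4), the sequence $u_k=u(\lambda_k\ell+b_k)$ is steep. By (3), a subsequence converges on $P$ to a constant. Each $u_k$ is a uniform limit on $K$ of shallow networks with three neurons. Approximating $(1-2/k)u_k+1/k$ within $1/k$, for $k\ge2$, gives the required sequence.

*Greater depth.* Since $\sigma$ is nonconstant, some $\rho\in\Sigma_1$ maps $[0,1]$ onto $[0,1]$. Let $\psi$ be its $(L-2)$-fold iterate. If $f_k$ are the shallow networks above, then $\psi\circ f_k$ is realized with architecture $S$, with zero weights for the unused neurons. The endpoints of the intervals $f_k(J_k)$ tend to $0$ and $1$, and $\psi$ is continuous and onto. Hence $(\psi\circ f_k)$ is steep. Convergence to a constant on $P$ is also preserved. ∎

*Proof of Theorem 3.2.* In part 1, let $Z=D^n$. In parts 2 and 3, choose a finite $Z\subset D^n$ with $\mu(Z)\ge1-\delta$, which is possible since $D$ is countable. Let $(f_k)$ be given by Lemma A.2, where in part 3 the set $P$ consists of all points occurring in $Z$. Put
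$$F_k=(1-\delta/2)A\,(2f_k-1)+a .$$
In parts 1 and 2 take $a=0$. In part 3 choose $|a|<\delta A/4$ such that the constant limit $y$ of $F_k$ on $P$ is rational. Choose rational networks $\Phi_k$ with $\|R_\sigma(\Phi_k)-F_k\|_\infty<\delta A/(4k)$. Then $\|R_\sigma(\Phi_k)\|_\infty\le A$.

The outputs $\Gamma(\mathcal X(\Phi_k,\xi))$, for $k\ge1$ and $\xi\in Z$, form a bounded set:

- In part 1, the datasets are bounded.
- In part 2, $\Gamma$ is continuous at the finitely many datasets with design in $Z$ and zero labels. It is therefore bounded on all datasets with these designs and labels in $[-A,A]$, for $A$ below a threshold depending only on $\Gamma$ and $Z$.
- In part 3, for each $\xi\in Z$ the datasets converge to the computable point $(x_i,y)_{i=1}^n$, at which $\Gamma$ is continuous.

Let $Q\subset\mathbb R^M$ be a compact set containing the closed $\varepsilon$-balls around these outputs. Then $G(Q)$ is compact in $C(K)$ and hence uniformly equicontinuous. Uniformly in $\theta\in Q$,
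$$2\|G(\theta)-R_\sigma(\Phi_k)\|_\infty\ge\operatorname{osc}(R_\sigma(\Phi_k);J_k)-\operatorname{osc}(G(\theta);J_k)\longrightarrow(2-\delta)A .$$
For large $k$, the network $\Phi_k$ therefore satisfies (1) for all $\xi\in Z$. ∎

### A.3 Proof of Theorem 3.4

We show that the small perturbations of a fixed student cannot follow all small perturbations of the teacher. For a student architecture, write $H(\theta,s)=R_\tau(\theta)(s,x')$ with $s\in I$.

**Lemma A.3.** *For every $\theta_0$ there is a finite set $E\subset I$ with the following property. For each interior point $s_0\notin E$ of $I$ and each sufficiently small open interval $U\ni s_0$, there are a neighborhood $W$ of $\theta_0$ and finitely many analytic functions $H_\pi$ on $W\times U$ such that:*

- *(a) $H_\pi(\theta_0,\cdot)=H(\theta_0,\cdot)$ on $U$ for every $\pi$.*
- *(b) If $\theta\in W$, $\varphi$ is analytic on $U$, and $H(\theta,\cdot)=\varphi$ on a nonempty open subinterval of $U$, then $H_\pi(\theta,\cdot)=\varphi$ on all of $U$ for some $\pi$.*

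*Proof.* A nonconstant function that is analytic near a compact interval takes each value finitely often there. Hence compositions of piecewise analytic functions are piecewise analytic, and so are all preactivations of the network $\theta_0$ as functions of $s$. For the same reason there is a finite $E$ such that, on each component of $I\setminus E$, every preactivation either is constant or avoids the breakpoints of $\tau$.

Let $y_\nu$ be the preactivation of the hidden neuron $\nu$ at $(\theta_0,s_0)$. Let $\tau_\nu^-$ and $\tau_\nu^+$ be analytic near $y_\nu$ and agree with $\tau$ to the left and to the right of $y_\nu$, respectively. For each choice of signs $\pi$, replace $\tau$ at every neuron $\nu$ by $\tau_\nu^{\pi(\nu)}$. This defines a function $H_\pi$ that is analytic near $(\theta_0,s_0)$.

If $y_\nu$ is not a breakpoint, then $\tau_\nu^\pm=\tau$ near $y_\nu$. If it is one, the preactivation at $\theta_0$ equals $y_\nu$ for all $s$ near $s_0$, and $\tau_\nu^\pm(y_\nu)=\tau(y_\nu)$. Induction over the layers gives (a).

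At each $(\theta,s)$ near $(\theta_0,s_0)$ we have $H(\theta,s)=H_\pi(\theta,s)$, where $\pi$ records on which side of $y_\nu$ each preactivation lies. In (b), one $\pi$ thus satisfies $H_\pi(\theta,s)=\varphi(s)$ for uncountably many $s$, and the identity theorem applies. ∎

We now describe the teachers. There is an open interval $J\subset(-B,B)$ on which $\sigma$ is analytic and $\sigma'\ne0$. Choose rationals $b\in J$ and $0<a\le\min\{1,B\}$ such that $b+a\sigma(J)\subset J$. Put
$$\rho(t)=\sigma(at+b),\qquad\psi=a\,\rho^{\circ(L-2)} ,$$
where $\rho^{\circ(L-2)}$ is the $(L-2)$-fold iterate. For some $\eta>0$, the function $\psi$ is analytic with $\psi'\neq0$ on $(-\eta,\eta)$.

Call $z(s)=\sum_\nu a_\nu\sigma(w_\nu s+b_\nu)$ *admissible* if it has at most $N_1$ terms, its coefficients are rationals in $[-B,B]$, and $|z|<\eta$ on $I$. Then $\psi\circ z$, applied to the first input coordinate, is realized by a rational network in $\mathcal{NN}_B(S)$. We identify this realization with $\psi\circ z$.

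**Lemma A.4.** *Let $z$ be admissible with at most $N_1-\kappa$ terms, and let $f=\psi\circ z$. There are admissible $z_{j,k}$, $j,k\ge1$, with $\kappa$ additional terms, such that $f_{j,k}=\psi\circ z_{j,k}$ has the following properties.*

- *(a) For fixed $j$, the associated networks $\Phi_{j,k}$ form a computable sequence. It converges effectively to a rational network $\Phi_{j,\infty}$ with realization $f$ on $\mathbb R^d$.*
- *(b) Fix any student architecture and any $\theta_0$. For all but finitely many $j$ there is $\varepsilon>0$ such that, for all large $k$, no $\theta$ with $\|\theta-\theta_0\|\le\varepsilon$ satisfies $R_\tau(\theta)=f_{j,k}$ on $D$.*

*Proof.* We use perturbations of size $t_k=c_j2^{-k}$, where the rational $c_j>0$ is small enough to ensure admissibility. Property (a) is immediate from the formulas below.

Call $j$ *exceptional* if, along a subsequence of $k$, there are $\theta_k\to\theta_0$ with $H(\theta_k,\cdot)=f_{j,k}$ on $I$. For (b) it suffices to show that only finitely many $j$ are exceptional. We may assume that $H(\theta_0,\cdot)=f$ on $I$, since otherwise none is. Enlarge the set $E$ of Lemma A.3 by the breakpoints of $z$ in $I$.

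*Case $\kappa=1$.* Choose a rational $w\in(0,B]$ with $w\max_I|s|<B$, and put
$$g_j(s)=\sigma(ws/j),\qquad z_{j,k}=z+t_kg_j .$$
The $g_j$ are linearly independent on every open subinterval of $I$. Indeed, a finite relation $\sum_j\alpha_jg_j=0$ extends analytically to $(-B/w,B/w)$. The Taylor series of $\sigma$ at $0$ has infinitely many nonzero coefficients, so $\sum_j\alpha_jj^{-n}=0$ for infinitely many $n$. In a nontrivial relation, the term with the least $j$ such that $\alpha_j\ne0$ would dominate this sum, which is impossible.

Fix one interval $U$ from Lemma A.3 on which $z$ is analytic. The functions $v_j=(\psi'\circ z)\,g_j$ are linearly independent on $U$, and
$$(f_{j,k}-f)/t_k\to v_j\quad\text{pointwise on }U.\tag{5}$$

The next step is an argument with Bautin ideals; compare [19]. Fix $\pi$, and for $s\in U$ let $h_s(\theta)=H_\pi(\theta,s)-f(s)$. The ring of real analytic germs at $\theta_0$ is Noetherian [20]. So the ideal generated by all the $h_s$ is generated by finitely many of them, say $h_{s_1},\dots,h_{s_r}$. For each $s\in U$ there are thus analytic germs $q_{l,s}$ with
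$$h_s(\theta)=\sum_{l=1}^rq_{l,s}(\theta)\,h_{s_l}(\theta)\tag{6}$$
on a neighborhood of $\theta_0$, which may depend on $s$. Let $V_\pi$ be the span of the $r$ functions $s\mapsto q_{l,s}(\theta_0)$. This space does not depend on $j$.

Let $j$ be exceptional. Since $f_{j,k}$ is analytic on $U$, Lemma A.3(b) gives a $\pi$ and a further subsequence with $H_\pi(\theta_k,\cdot)=f_{j,k}$ on $U$. For fixed $s$, evaluate (6) at $\theta_k$ with $k$ large, divide by $t_k$, and use (5). This gives
$$v_j(s)=\sum_{l=1}^rq_{l,s}(\theta_0)\,v_j(s_l),$$
so $v_j\in V_\pi$. The finitely many finite-dimensional spaces $V_\pi$ contain only finitely many of the independent functions $v_j$.

*Case $\kappa=2$.* Let $\beta\in(-B,B)$ be a breakpoint of $\sigma$. Its left and right analytic branches $\sigma^-$ and $\sigma^+$ are distinct germs with the same value at $\beta$. Choose a rational $w\in(0,B]$ with $|\beta|+w\max_I|s|<B$. Choose distinct rationals $\beta_j$ such that each $s_j=(\beta-\beta_j)/w$ lies in the interior of $I$; then $|\beta_j|<B$. Put
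$$z_{j,k}(s)=z(s)+a\sigma(ws+\beta_j+t_k)-a\sigma(ws+\beta_j).$$

Suppose that $j$ is exceptional and $s_j\notin E$. Apply Lemma A.3 at $s_j$. For small $U$ and all large $k$, the function
$$\varphi_k(s)=\psi\big(z(s)+a\sigma^+(ws+\beta_j+t_k)-a\sigma^-(ws+\beta_j)\big)$$
is analytic on $U$, and the argument of $\psi$ stays in a compact subset of $(-\eta,\eta)$. Moreover, $\varphi_k=f_{j,k}$ on $(s_j-t_k/w,\,s_j)$.

By Lemma A.3(b), $H_\pi(\theta_k,\cdot)=\varphi_k$ on all of $U$, for a fixed $\pi$ along a subsequence. Passing to the limit and using Lemma A.3(a), we obtain
$$\psi(z(s))=\psi\big(z(s)+a(\sigma^+-\sigma^-)(ws+\beta_j)\big),\qquad s\in U .$$
Since $\psi$ is injective on $(-\eta,\eta)$, the germs $\sigma^+$ and $\sigma^-$ coincide, a contradiction. So every exceptional $j$ has $s_j\in E$, and there are finitely many such $j$. ∎

By (a), $f_{j,k}\to f$ pointwise on $\mathbb R^d$. Oracles are defined by strict inequalities, so any finitely many answers of an oracle $O$ for $f$ remain valid for $f_{j,k}$ when $k$ is large. We can therefore choose oracles $O_{j,k}$ for $f_{j,k}$ such that
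$$\text{for fixed }j,x,i:\qquad O_{j,k}(x,i)=O(x,i)\ \text{ for all large }k.\tag{7}$$

*Proof of Theorem 3.4.* Apply Lemma A.4 to the empty sum $z=0$.

*Part 1.* Let $\theta_0=\Gamma(f)$, and choose $j$ and a rational $\varepsilon$ as in Lemma A.4(b). Suppose that $\Gamma$ is exact on all $f_{j,k}$. Then there is $k_0$ such that, for all $k\ge k_0$, the network $\Gamma(f_{j,k})$ either has a different architecture from $\theta_0$ or has distance greater than $\varepsilon$ from it.

Define $\Psi_e=\Phi_{j,k_0+t}$ if the $e$-th Turing machine halts after exactly $t$ steps, and $\Psi_e=\Phi_{j,\infty}$ if it never halts. By effective convergence, $(\Psi_e)$ is a computable sequence. Hence so is $(\Gamma(R_\sigma(\Psi_e)))_e$. Comparing its terms with $\theta_0$, first by architecture and then to precision $\varepsilon/3$, decides the halting problem. This is a contradiction.

*Part 2.* Fix an oracle $O$ for $f$ and oracles as in (7). For almost every sequence of random bits, the machine produces an output on all of these countably many oracles. Denote the outputs by $\theta_0$ and $\theta_{j,k}$.

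Each finite part of an output depends on finitely many queries. So, for each $j$, the outputs $\theta_{j,k}$ eventually have the architecture of $\theta_0$ and converge to $\theta_0$.

Let $\mathcal E_j$ be the event that $\theta_{j,k}$ is exact for infinitely many $k$. By Lemma A.4(b), almost surely only finitely many $\mathcal E_j$ occur, and therefore $\mathbb P(\mathcal E_j)\to0$. Since
$$\limsup_{k\to\infty}\mathbb P(\theta_{j,k}\text{ is exact})\le\mathbb P(\mathcal E_j),$$
it suffices to take $j$ large and then $k$ large. ∎

### A.4 Proof of Proposition 4.1

*Part 1.* All realizations are polynomials of degree at most some $q\ge1$. The space of these polynomials has a basis of functions $(w_i\cdot x+b_i)^q$ with rational $w_i,b_i$. Since $D$ contains all rational points of a ball, it contains a rational design on which interpolation in this space is uniquely solvable. The coefficients in the basis are rational linear functions of the labels.

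*Part 2.* Constants $C$ below depend only on $p$. After rescaling, merging, and padding the neurons, there are distinct $t_1,\dots,t_p\in\mathbb R$ such that
$$f'(x)=\sum_{i=1}^p\alpha_i\operatorname{sgn}(x-t_i)(x-t_i)^{p-1}\qquad(x\ne t_1,\dots,t_p).$$
One of the $p+1$ open intervals of the uniform partition of $[0,1]$, say $(u,v)$, contains no $t_i$. Define
$$\mathcal L(\varphi)=\sum_i\alpha_i\operatorname{sgn}\big(\tfrac{u+v}2-t_i\big)\varphi(t_i).$$
For $y\in(u,v)$ we have $f'(y)=\mathcal L((y-\cdot)^{p-1})$. Since $f$ is a polynomial of degree at most $p$ on $(u,v)$, also $|f'(y)|\le C\|f\|_\infty$. The functions $(y-\cdot)^{p-1}$ for $p$ fixed distinct values of $y$ form a basis of the polynomials of degree less than $p$. Hence every such polynomial $Q$ satisfies
$$|\mathcal L(Q)|\le C\|f\|_\infty|Q|,\tag{8}$$
where $|Q|$ is the largest absolute value of a coefficient.

Let $x\in(v,1)$ differ from all $t_i$; the case $x<u$ is symmetric. Fix a smooth $\chi$ that is $0$ on $(-\infty,u]$ and $1$ on $[v,\infty)$, and put $\varphi(t)=\chi(t)(x-t)^{p-1}\mathbf 1_{t<x}$. Then
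$$f'(x)=\mathcal L((x-\cdot)^{p-1})-2\mathcal L(\varphi).$$
We have $\mathcal L(\varphi)=\mathcal L(Q)$ for the Newton interpolant
$$Q(t)=\sum_{k=1}^p\varphi[t_1,\dots,t_k]\prod_{i<k}(t-t_i).$$
By (8), it remains to show that $|Q|\le C$.

The function $\varphi$ is supported in $[0,1]$, and its weak derivatives of order at most $p-1$ are bounded by $C$. So are its divided differences of these orders. Order the nodes so that exactly $t_1,\dots,t_j$ lie in $[-2,2]$. The terms with $k\le j$ then have bounded coefficients.

For $k>j$, the function $\varphi$ vanishes at $t_{j+1},\dots,t_k$, and thus
$$\big|\varphi[t_1,\dots,t_k]\big|=\Big|\Big(\frac{\varphi}{\prod_{j<i\le k}(\cdot-t_i)}\Big)[t_1,\dots,t_j]\Big|\le C\prod_{j<i\le k}|t_i|^{-1}.$$
Here the quotient is extended by zero outside $[0,1]$, the expression is zero if $j=0$, and we used $|t-t_i|\ge|t_i|/2\ge1$ for $t\in[0,1]$ and $i>j$. These terms therefore have bounded coefficients as well. ∎

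### A.5 Proof of Theorem 4.3

*Part 1.* We show by induction on $i\le\lfloor N_1/\kappa\rfloor$ that there are an admissible $z$ with $i\kappa$ terms and an oracle $O$ for $\psi\circ z$ on which the machine restarts at least $i$ times. For $i=0$, take the empty sum.

For the induction step, let $\theta_0$ be the final output on $O$, and choose $j$ and $\varepsilon$ by Lemma A.4(b). After finitely many steps, the machine has made its last restart on $O$ and has printed so much that every continuation of the output is within $\varepsilon$ of $\theta_0$. By (7), it performs the same steps on $O_{j,k}$ for large $k$. For large $k$ no such continuation is correct for $f_{j,k}$, so the machine must restart again.

*Part 2.* We may enlarge $B$ to an integer. A network $c+\sum_{i=1}^ka_i\tanh(w_i\cdot x+b_i)$ is *irreducible* if all $a_i$ and $w_i$ are nonzero and $(w_i,b_i)\neq\pm(w_j,b_j)$ for $i\ne j$. Sussmann [21] proved that two irreducible networks with the same realization on $\mathbb R^d$ have the same width and differ only by permutations and sign flips of neurons. These operations form a finite group $\mathcal G_k$ of signed permutations of the parameters, which acts freely on irreducible networks.

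Let $f$ be the teacher's realization. For $0\le k\le m$, let $Z_k$ be the compact set of width-$k$ networks that realize $f$ on $\mathbb R^d$ and have parameters bounded by $(m+1)B$. Deleting null neurons, absorbing constant ones into $c$, and merging equivalent ones turns the teacher into an irreducible element of some $Z_{k^*}$. By Sussmann's theorem, $Z_k=\emptyset$ for $k<k^*$, and $Z_{k^*}$ is a single free orbit.

Using the oracle, we can enumerate rational balls that exhaust the complement of $Z_k$: a network with a different realization differs from $f$ at some rational point, and so do all networks near it. By compactness of the parameter cube, it is semi-decidable whether $Z_k$ is covered by a given finite family of open rational balls. This includes the empty family.

The machine runs through phases $k=0,1,\dots$. In phase $k$ it does two things in parallel.

- It tries to verify that $Z_k=\emptyset$. If this succeeds, it restarts and enters phase $k+1$.
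- It searches for an open rational ball $V$ whose $\mathcal G_k$-images are pairwise disjoint and cover $Z_k$. Then, for $i=1,2,\dots$, it searches for an open rational ball $V_i\subset V$ of radius less than $2^{-i}$ whose images cover $Z_k$. It prints the center of $V_i$, padded with zeros to architecture $S$.

Every phase $k<k^*$ ends with a restart, and phase $k^*$ does not. In that phase all searches succeed, because $Z_{k^*}$ is a single free orbit. The ball $V$ contains exactly one point of this orbit, and each $V_i$ contains the same point. The machine thus prints a name of an exact reconstruction after $k^*\le m$ restarts. ∎
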